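# ON THE UNIVERSALITY AND THE LIMITS OF KERNEL DENSITY ESTIMATES OF THE MODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mode of a density on $\mathbf R^d$ is usually estimated by maximizing a kernel density estimate. We ask how much is lost by restricting attention to such estimates. We construct one smooth, compactly supported kernel such that, at every sample size $n\ge2$, every translation equivariant, permutation invariant estimator is an almost everywhere limit of its mode estimates along large nonrandom bandwidths. Tuning this bandwidth alone comes arbitrarily close to the exact finite sample minimax risk, for every bounded continuous loss and every translation invariant family whose centered members are totally bounded in $L^1$. For prescribed bandwidths $h_n$ and bounded densities with a mean, a vanishing perturbation of any given kernel reproduces any such estimator that lies within a prescribed distance $o(h_n)$ of the original estimate. In contrast, consider strongly log-concave densities of smoothness $1\le p<2$ in dimension $d\ge2$. There, compactly supported Lipschitz kernels with the usual nonrandom bandwidths $h_n\to0$ miss the minimax rate by a power of $n$. Moreover, every fixed kernel and bandwidth misses the optimal large deviation exponent by a power of the error radius.

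*Key words and phrases.* Kernel density estimates, mode, M-estimators, complete class, minimax risk, large deviations, Kakeya tubes.

## 1. Introduction

Let $X_1,\dots,X_n$, $n\ge 2$, be a sample from a density $f$ on $\mathbf R^d$ with mode $\theta=\theta(f)$. By a *kernel* we mean a continuous probability density $K$ that vanishes at infinity. For a bandwidth $h>0$, put

$$\hat f_{K,h}(t)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{t-X_i}{h}\Big),\tag{1.1}$$

and let $\hat\theta_{K,h}$ be the lexicographically first maximizer of (1.1). Any other measurable choice of maximizer would serve equally well below. All bandwidths in this paper are nonrandom.

The estimate is due to Parzen [19]. It is also an M-estimator of location in the sense of Huber [14], a connection developed in [6]. Romano [20] asked why one should use it rather than some other procedure. He showed that on the line it attains the local minimax rate $n^{-2/7}$ when $f$ has three derivatives, and he stressed that such a conclusion depends on the neighborhoods over which the risk is maximized. Optimal rates for other classes are given in [1], [8], [17] and [24], and Eddy [11] optimized the kernel within the Gaussian limit theory.

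These results concern rates over particular classes, or comparisons among kernels. They do not say whether the *form* (1.1) costs anything, and there are reasons to expect that it does. For linear functionals, minimax linear estimates can be improved by nonlinear ones [22]. Characterization theorems going back to Gauss show that being exactly an M-estimator is a severe restriction [5, 9]. Exact minimaxity of M-estimators is known in special models, such as that of Huber [15].

We answer the question in two parts. Section 2 shows that the form (1.1) costs nothing, not even a constant factor, in any translation invariant problem satisfying a compactness condition. Section 3 shows that kernel estimates as they are ordinarily used can lose a power of $n$ when $d\ge2$, and it determines the best large deviation exponent of a fixed kernel in a natural model. Section 4 contains the proofs, and Section 5 is an appendix of technical lemmas.

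The basic result can be stated at once. Call a Borel map $T:(\mathbf R^d)^n\to\mathbf R^d$ *equivariant* if it is a symmetric function of $x_1,\dots,x_n$ and $T(x_1+t,\dots,x_n+t)=T(x)+t$ for all $t$.

**THEOREM 1.1.** *For each $d$ there is an infinitely differentiable, compactly supported kernel $K^*$ with the following property. For every $n\ge2$ and every equivariant $T$, there are numbers $h_j\to\infty$ such that*

$$\hat\theta_{K^*,h_j}(x)\to T(x)\qquad\text{for Lebesgue almost every }x\in(\mathbf R^d)^n .$$

**REMARKS.** 1. Every $\hat\theta_{K,h}$ is equivariant. So the closure of the kernel mode estimates under convergence in measure is as large as it could be. It contains every L-estimator and R-estimator of location, every Pitman estimator, and every mode estimate whose data-dependent bandwidth is symmetric and translation invariant.

2. The kernel $K^*$ oscillates on very fine scales and is not claimed to be symmetric. It is not proposed for computation. Its bandwidths are large, so (1.1) is not a useful estimate of $f$ here. Theorem 2.2 removes this last defect.

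## 2. Completeness and exact minimaxity

We need one assumption on the model and one on the loss.

**(A)** $\mathcal F$ is a family of densities with unique modes. It is closed under translation, and $\mathcal F_0=\{f\in\mathcal F:\theta(f)=0\}$ is totally bounded in $L^1$.

**(B)** The loss $l:\mathbf R^d\to\mathbf R$ is bounded and continuous.

Total boundedness holds, for example, if $\mathcal F_0$ is equicontinuous and has an integrable envelope. The family and the loss may depend on $n$, so the usual normalized losses are included. Write $\mathcal R(T,f)=E_f\,l(T-\theta(f))$.

**THEOREM 2.1.** *Assume* (A) *and* (B), *and let $n\ge2$. For every estimator $T^0$, equivariant or not, and every $\varepsilon>0$, there is a bandwidth $h$ such that*

$$\mathcal R(\hat\theta_{K^*,h},f)\le\sup_{u\in\mathbf R^d}\mathcal R\big(T^0,f(\cdot-u)\big)+\varepsilon\qquad\text{for all }f\in\mathcal F.\tag{2.1}$$

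*In particular,*

$$\inf_{h>0}\ \sup_{f\in\mathcal F}\mathcal R(\hat\theta_{K^*,h},f)=\inf_{T^0}\ \sup_{f\in\mathcal F}\mathcal R(T^0,f).\tag{2.2}$$

**REMARK 2.1.** The same kernel serves for all $n$, $\mathcal F$ and $l$. In (2.1) a single $h$ works for all $f$. Hence a risk bound that an adaptive procedure attains simultaneously over translation invariant subfamilies of $\mathcal F$ is also attained, up to $\varepsilon$, with a nonrandom bandwidth.

The next theorem keeps a given bandwidth sequence, and keeps a given kernel in the limit.

**THEOREM 2.2.** *Let $K$ be any kernel, and let $T_n$ be equivariant estimators. Let $h_n$, $\varepsilon_n$ and $b_n$ be positive numbers with $b_n\to0$. There are infinitely differentiable, compactly supported kernels $K_n$, converging to $K$ uniformly and in $L^1$, with the following property. If $X_1,X_2,\dots$ are i.i.d. with a bounded density and $E|X_1|<\infty$, then almost surely, for all large $n$,*

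$$|\hat\theta_{K,h_n}-T_n|\le b_nh_n\quad\text{implies}\quad|\hat\theta_{K_n,h_n}-T_n|\le\varepsilon_n .$$

### Discussion

**2.1. The classical setting.** Let $d=1$, $h_n=n^{-1/7}$ and $b_n=1/\log n$. Suppose that $f$ is bounded with a finite mean, and that $f$ and $K$ satisfy the assumptions of Theorem 2.1 of [20]. Then $\hat\theta_{K,h_n}-\theta=O_P(n^{-2/7})$. So every equivariant sequence with $T_n-\theta=o_P(n^{-1/7}/\log n)$ is reproduced, to any prescribed accuracy, with probability tending to 1. This includes the faster estimates that Eddy [11] obtains from signed kernels.

Meanwhile $\hat f_{K_n,h_n}$ remains a pointwise consistent density estimate. Indeed, its difference from $\hat f_{K,h_n}$ at a point has mean $o(1)$ and variance $o(1/(nh_n))$. Thus the familiar limitations of nonnegative kernels and nonrandom bandwidths do not survive a uniformly vanishing change of kernel.

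**2.2. The mechanism.** For a function $K$ and a sample $x$, write

$$S_K(t,x)=\sum_{i=1}^nK(t-x_i).$$

One kernel can imitate the maximum of the criteria of many kernels. The index of the kernel in use is carried by the fine position of $t$.

**PROPOSITION 2.1.** *Let $\mu$ be an absolutely continuous probability law on $(\mathbf R^d)^n$, and let $a,\varepsilon>0$. Let $K_0,K_1,\dots,K_m$ be continuous functions with $K_0\le K_j$ for all $j$. There is a continuous $L$ with $K_0\le L\le\max_jK_j$, equal to $K_0$ outside a compact set of Lebesgue measure less than $\varepsilon$, such that the following hold for all $x$ outside a set of $\mu$-measure at most $\varepsilon$.*

(i) *$S_L(t,x)\le\max_{1\le j\le m}S_{K_j}(t,x)$ for all $t$.*

(ii) *If $|t|\le a$ and $1\le j\le m$, then $S_L(t',x)=S_{K_j}(t',x)$ for some $t'$ with $|t'-t|\le\varepsilon$.*

The difficulty lies in (i): different observations must be prevented from using different kernels at the same $t$. Lemma 5.1 does this with sets that each contain a translate of every well separated $n$-point pattern, while the differences between any two of the sets have small measure. The related phenomenon of a set with a full difference set and small sumsets was discovered by Haight [13]; see also Ruzsa [21].

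## 3. Minimax rates and ordinary kernels

We now ask what remains true when the kernel cannot exploit fine structure tailored to $n$. Fix $1\le p\le2$ and $M>1$. Let $\mathcal F_p$ consist of the densities $f=e^{-\varphi}$ with $\varphi$ continuous and

$$|z|^2\le\varphi(x+z)+\varphi(x-z)-2\varphi(x)\le M(|z|^p+|z|^2)\qquad\text{for all }x,z.\tag{3.1}$$

These densities are strongly log-concave and have smoothness $p$. The family satisfies (A), as shown in Section 4. Unlike the classes in [1], where a peak is bounded above and below by the same power, it allows a sharp ridge of unknown direction through the mode. Put

$$\alpha=5+\frac{2(d-1)}p,\qquad\beta=4+\frac{2d}p,$$

so that $\beta-\alpha=2/p-1$. In Theorems 3.1 and 3.3, the positive constants $c,C,r_0$ depend only on $d,p,M$.

**THEOREM 3.1.** *Let $0<r\le r_0$ and $n\ge2$.*

(i) *With the infimum taken over all estimators,*

$$\tfrac14e^{-Cnr^\alpha}\le\inf_T\sup_{f\in\mathcal F_p}P_f\{|T-\theta|>r\}\le Cn^Ce^{-cnr^\alpha}.$$

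(ii) *There are a compactly supported Lipschitz kernel $K$ and a bandwidth $h=h(r)$, not depending on $n$, such that*

$$\sup_{f\in\mathcal F_p}P_f\{|\hat\theta_{K,h}-\theta|>r\}\le Cn^Ce^{-cnr^\beta}.$$

*If $d=1$, then $\beta$ may be replaced by $\alpha$.*

Thus the minimax rate is $n^{-1/\alpha}$ up to a logarithm, and an ordinary kernel attains it to that precision if $d=1$ or $p=2$. The estimator in (i) is the center of the fullest thin box among all positions and orientations. It is in the spirit of Sager's search over convex sets [23], and the dimensions of the box depend on $r$ only. In the remaining cases the loss in (ii) is real.

**THEOREM 3.2.** *Let $d\ge2$ and $1\le p<2$. Let $K$ be a compactly supported Lipschitz kernel, and suppose that $h_n\to0$ and $nh_n^d\ge\log n$. Then*

$$\sup_{f\in\mathcal F_p}P_f\big\{|\hat\theta_{K,h_n}-\theta|>n^{-1/\beta}/\log n\big\}\to1 .$$

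For $p=1$ the two rates are $n^{-1/(2d+3)}$ and $n^{-1/(2d+4)}$. One might hope to close the gap by designing a kernel for the target accuracy $r$, with many scales, many directions or negative parts. The next theorem excludes every such design under Bahadur's large deviation criterion [2]. Let $\ell_r=\log(1/r)$ if $d=2$, and $\ell_r=1$ if $d\ge3$.

**THEOREM 3.3.** *Let $d\ge2$, $1\le p\le2$ and $0<r\le r_0$. Let $K$ be any nonzero continuous function vanishing at infinity, possibly taking negative values, and let $h>0$. There is $f\in\mathcal F_p$ such that*

$$\liminf_{n\to\infty}\frac1n\log P_f\{\text{no point within distance }r\text{ of }\theta\text{ maximizes }\hat f_{K,h}\}\ge-Cr^\beta\ell_r^2 .$$

**REMARK 3.1.** By Theorems 3.1 and 3.3, the best exponent of a fixed kernel has exact order $r^\beta$ when $d\ge3$. When $d=2$ it is determined up to a factor $\log^2(1/r)$. The best exponent of an arbitrary estimator has order $r^\alpha$.

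**REMARK 3.2.** There is no conflict with (2.2). The bandwidths there are large, so Theorem 3.2 does not apply, and they depend on $n$, so Theorem 3.3 does not apply.

## 4. Proofs

Throughout, $B(x,r)$ is a closed ball, $e_1,\dots,e_d$ is the standard basis, and $y^1$ is the first coordinate of $y$.

**PROOF OF PROPOSITION 2.1.** We may assume $m\ge2$ and $\varepsilon<1$. Choose $W$ so that $\max_i|x_i|\le W-a-2$ outside a set of $\mu$-measure $\varepsilon/2$, and discard that set. Take $E_1,\dots,E_m$ from Lemma 5.1, with a small $\eta\le\varepsilon$. Choose continuous $\xi_j:\mathbf R\to[0,1]$ equal to 1 on $E_j$, with compact supports $E_j'$ so close to $E_j$ that part (a) of the lemma holds for the $E_j'$. Let $\chi:\mathbf R^d\to[0,1]$ be continuous, equal to 1 on $B(0,W)$ and to 0 outside $B(0,W+1)$. Define

$$L(y)=K_0(y)+\chi(y)\sum_{j=1}^m\xi_j(y^1)\,[K_j(y)-K_0(y)].$$

Then $K_0\le L\le\max_jK_j$, and $L=K_0$ outside a compact set of measure at most $\eta(2W+2)^{d-1}$.

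Discard also those $x$ for which some difference $x_i^1-x_k^1$, $i\ne k$, lies in $[-\eta,\eta]$ or in $\bigcup_{j\ne j'}(E_j'-E_{j'}')$. These differences have absolutely continuous laws. So this second set has $\mu$-measure at most $\varepsilon/2$ when $\eta$ is small.

Fix a remaining $x$ and any $t$. The numbers $t^1-x_i^1$ cannot meet two different sets $E_j'$. Hence there is a single $j$ with $L(t-x_i)\le K_j(t-x_i)$ for all $i$, which proves (i). For (ii), apply part (b) of the lemma to $y_i=t^1-x_i^1$, and take $t'=t+se_1$. □

The next lemma represents an arbitrary equivariant estimator by a maximum of kernel criteria.

**LEMMA 4.1.** *Let $T$ be equivariant, let $\mu$ be an absolutely continuous probability law, and let $\varepsilon>0$. There are a compact set $D$ with $\mu(D)\ge1-\varepsilon$, on which $T$ is continuous, and compactly supported continuous functions $k_1,\dots,k_m:\mathbf R^d\to[0,1]$, such that $V(t,x)=\max_jS_{k_j}(t,x)$ satisfies, for $x\in D$,*

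$$V(t,x)=n\ \text{ if }|t-T(x)|\le\varepsilon/2,\qquad V(t,x)\le n-1\ \text{ if }|t-T(x)|\ge\varepsilon .$$

**PROOF.** By Lusin's theorem choose $D$ so that, on $D$, the map $T$ is continuous and the points $x_i$ are distinct. Consider the patterns $y=(t-x_{\sigma(1)},\dots,t-x_{\sigma(n)})$, where $x\in D$ and $\sigma$ is a permutation. Let $Y_0$ consist of those with $|t-T(x)|\le\varepsilon/2$, and $Y_1$ of those with $|t-T(x)|\ge\varepsilon$. Then $Y_0$ is compact and $Y_1$ is closed. They are disjoint, because $T(x)-t=T(-y)$ is determined by $y$.

Use the metric $\max_i|y_i-y_i'|$. Choose $\gamma>0$ so that $Y_0$ and $Y_1$ are more than $2\gamma$ apart, and so that the points of each $x\in D$ are more than $4\gamma$ apart. Let $y^{(1)},\dots,y^{(m)}\in Y_0$ be a $\gamma$-net of $Y_0$. Let $k_j$ equal 1 within distance $\gamma$ of the points of $y^{(j)}$, and 0 at distance $2\gamma$ or more from all of them. The first assertion follows.

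Suppose $y\in Y_1$ and $k_j(y_i)>0$ for every $i$. Each $y_i$ is within $2\gamma$ of a point of $y^{(j)}$, and no two are within $2\gamma$ of the same point. So a permutation of $y$ lies within $2\gamma$ of $y^{(j)}$, which is impossible. Hence some $k_j(y_i)$ vanishes, and the second assertion follows. □

**PROOF OF THEOREM 1.1.** Let $\mu_n$ be standard Gaussian measure on $(\mathbf R^d)^n$. Convergence in $\mu_n$-probability is given by a separable metric, so for each $n$ there is a countable dense set of equivariant estimators. List all the resulting pairs as $(n_j,T_j)$, $j\ge1$, with each pair occurring infinitely often.

*Step 1.* Fix $j$, and put $n=n_j$, $T=T_j$ and $\varepsilon=2^{-j}$. We construct a smooth, compactly supported $L_j:\mathbf R^d\to[0,1]$, equal to 1 near the origin, such that outside a set of $\mu_n$-measure $3\varepsilon$,

$$\max_tS_{L_j}(t,x)\ge n-\tfrac14,\qquad\sup_{|t-T(x)|\ge\varepsilon}S_{L_j}(t,x)\le n-\tfrac34.\tag{4.1}$$

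Apply Proposition 2.1 to $K_0=0$ and the functions of Lemma 4.1, with $a>\max_D|T|$ and a small tolerance. Those functions are uniformly continuous. So the resulting $L$ satisfies (4.1), with $n-\frac18$ and $n-1$ as the two bounds, outside a set of measure $2\varepsilon$.

The support of $L$ is compact and has as small a Lebesgue measure as we please. Hence for small $\rho>0$, outside a further set of measure $\varepsilon$, no difference $x_i-x_k$ with $i\neq k$ lies within $2\rho$ of $\{0\}\cup\operatorname{supp}L$.

Replace $L$ by $\max(L,\psi)$, where $\psi:\mathbf R^d\to[0,1]$ is continuous, equals 1 near 0, and is supported in $B(0,\rho)$. The sum $S_L(t,x)$ does not decrease, and it changes only if $|t-x_i|\le\rho$ for some $i$. In that case all the other terms vanish, so the new sum is at most $1\le n-1$. A slight mollification now gives $L_j$.

*Step 2.* Choose $h_j\ge j$ successively so that $L_i(h_iy/h_j)=1$ whenever $i<j$ and $y\in\operatorname{supp}L_j$. Then choose $a_j>0$ decreasing so fast that

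$$n_j\sum_{i>j}a_i\le a_j/4,\qquad a_j\|L_j(h_j\,\cdot)\|_{C^j}\le2^{-j}.$$

Let $K^*$ be $\sum_ja_jL_j(h_j\,\cdot)$ divided by its integral. It is smooth, and its support is that of the first term.

At bandwidth $h_j$ and sample size $n_j$, the criterion (1.1) is proportional to

$$\sum_ia_i\sum_{k=1}^{n_j}L_i\big(h_i(t-x_k)/h_j\big).\tag{4.2}$$

Suppose (4.1) holds, and let $t^*$ maximize $S_{L_j}(\cdot,x)$. This maximum exceeds $n_j-1$, so every $t^*-x_k$ lies in $\operatorname{supp}L_j$. Compare $t^*$ with any $t$ such that $|t-T_j(x)|\ge2^{-j}$. The terms of (4.2) with $i<j$ take their largest possible values at $t^*$. The term $i=j$ is larger at $t^*$ by at least $a_j/2$. The terms with $i>j$ have a total between 0 and $a_j/4$. So $t$ is not a maximizer, and

$$\mu_{n_j}\{|\hat\theta_{K^*,h_j}-T_j|\ge2^{-j}\}\le3\cdot2^{-j}.$$

Every equivariant $T$ is therefore a limit in probability along a subsequence of the $h_j$, and an almost everywhere limit along a further subsequence. □

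**PROOF OF THEOREM 2.1.** Both sides of (2.1) are unchanged when $f$ is translated. On $\mathcal F_0$ both are Lipschitz in the $L^1$ norm, with constant $n\sup|l|$. By (A) it therefore suffices to treat finitely many $f\in\mathcal F_0$. By Theorem 1.1 and bounded convergence, it then suffices to find an equivariant estimator satisfying (2.1) for these $f$. We use Hunt–Stein averaging (see [16]) and then remove the randomization, as in [10].

Let $x^*$ be the sample in lexicographic order and $\bar x$ its mean. For a permutation $\sigma$ and $u\in\mathbf R^d$, put

$$T_{\sigma,u}(x)=T^0(\sigma x^*-\bar x+u)+\bar x-u,$$

where the shift is applied to each observation. This estimator is equivariant. Let $\sigma$ be uniform and let $U$ be uniform on $[-a,a]^d$, independently of each other and of $X$. Then $\sigma X^*$ has the law of $X$. The total variation distance between the laws of $(X,U-\bar X)$ and $(X,U)$ tends to 0 as $a\to\infty$. So for large $a$,

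$$E\,\mathcal R(T_{\sigma,U},f)\le E_f\,l\big(T^0(X+U)-U\big)+\frac\varepsilon4\le\sup_u\mathcal R\big(T^0,f(\cdot-u)\big)+\frac\varepsilon4 .$$

By the law of large numbers, there are estimators $T_1,\dots,T_N$ of the form $T_{\sigma,u}$ whose average risk is within $\varepsilon/4$ of the left side, for each of our $f$.

The statistic $w(X)=\sum_i|X_i-\bar X|^2$ is symmetric and translation invariant. Its law is absolutely continuous because $n\ge2$. Define the equivariant estimator $T^{(k)}$ to be $T_i$ when $\lfloor kw\rfloor\equiv i\pmod N$. The signed measure $A\mapsto E_f[l(T_i);\,w\in A]$ has a density. The indicator of $\{w:\lfloor kw\rfloor\equiv i\}$ converges weak-star in $L^\infty(\mathbf R)$ to $1/N$. Hence $\mathcal R(T^{(k)},f)\to N^{-1}\sum_i\mathcal R(T_i,f)$ as $k\to\infty$. This proves (2.1), and (2.2) follows. □

**PROOF OF THEOREM 2.2.** Fix $n$ and write $h,b,T$ for $h_n,b_n,T_n$. Let $\mu$ be uniform on $[-n,n]^{dn}$, and put $\varepsilon=\min\{\varepsilon_n,(2n)^{-dn}n^{-n}\}$. Take $D$, $k_j$ and $V$ from Lemma 4.1. Let $\Sigma\subset B(0,bh)$ be a finite $\varepsilon/2$-net of that ball, and define

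$$J(y)=K(y/h),\qquad J_0(y)=\min_{|s|\le bh}J(y+s),\qquad J_{s,j}(y)=J(y+s)+k_j(y)/n\quad(s\in\Sigma).$$

Then $J_0\le J_{s,j}$, and

$$\max_{s,j}S_{J_{s,j}}(t,x)=\max_{s\in\Sigma}S_J(t+s,x)+V(t,x)/n.\tag{4.3}$$

Let $x\in D$ satisfy $|\hat\theta_{K,h}-T|\le bh$, and put $v=\max_tS_J(t,x)$. If $|t-T|\ge\varepsilon$, then (4.3) is at most $v+1-1/n$. On the other hand, for some $s\in\Sigma$ the point $\hat\theta_{K,h}-s$ lies within $\varepsilon/2$ of $T$. At that point (4.3) equals $v+1$.

Apply Proposition 2.1 to $J_0$ and the $J_{s,j}$, with $a=\max_D|T|+1$ and a small tolerance. These functions are bounded and uniformly continuous. So we obtain $L$ with $\|L(h\,\cdot)-J_0(h\,\cdot)\|_1\le1/n$ such that, for all the above $x$ outside a set of $\mu$-measure $\varepsilon$,

$$\max_tS_L(t,x)\ge v+1-\frac1{2n},\qquad\sup_{|t-T|\ge\varepsilon}S_L(t,x)\le v+1-\frac1n .$$

All maximizers then lie within $\varepsilon$ of $T$. This remains true if $L$ is changed uniformly by at most $1/(5n^2)$. Approximate $L(h\,\cdot)$ to that accuracy, uniformly and in $L^1$, by a nonzero, nonnegative smooth function of compact support. Normalize it to obtain $K_n$. We have

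$$\min_{|s|\le b_n}K(y+s)\le L(hy)\le\max_{|s|\le b_n}K(y+s)+1/n .$$

Both bounds tend to $K$ uniformly. The lower bound is $J_0(hy)$, and it tends to $K$ in $L^1$ by dominated convergence. Hence $K_n\to K$ in both senses.

The stated implication fails on a subset of $[-n,n]^{dn}$ of Lebesgue measure at most $2n^{-n}$. Its probability is at most $2(\|f\|_\infty/n)^n$, which is summable. Also, $E|X_1|<\infty$ implies that $\max_{i\le n}|X_i|\le n$ eventually, almost surely. The Borel–Cantelli lemma completes the proof. □

We next record some facts about $\mathcal F_p$. By (3.1), $\varphi-|x|^2/2$ is convex, and

$$|z|^2/2\le\varphi(\theta+z)-\varphi(\theta)\le M(|z|^p+|z|^2).$$

Hence $c\le f(\theta)\le C$ and $f(x)\le Ce^{-|x-\theta|^2/2}$. By convexity, every subgradient $g$ of $\varphi$ at $x$ satisfies $|g|\le C(1+|x-\theta|)$. Assumption (A) follows from the Arzelà–Ascoli theorem. Moreover, for $|z|\le1$,

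$$f(x+z)+f(x-z)\le2f(x)\cosh(g\cdot z)\le2f(x)+C|z|^2.\tag{4.4}$$

All three lower bounds use the following densities. Let $u$ be a unit vector, let $R$ be small, and put $w=R^{2/p}$, so that $R^2\le w\le R$. Let $x_\perp$ be the part of $x$ orthogonal to $u$, and put $y=(y_1,y_\perp)=(x\cdot u/R,\ x_\perp/w)$. Fix a smooth convex function $G$ with $G(s)=\max(s,0)$ for $|s|\ge\frac12$. Define the convex functions

$$\Psi^0(y)=y_1^2+|y_\perp|^p,\qquad\Psi^\pm(y)=1\mp y_1+G\big(\Psi^0(y)-1\pm y_1\big),$$

and, for a small constant $\kappa\le\frac14$, put

$$F_u^\sigma(x)=\exp\{-|x|^2/2-\kappa R^2\Psi^\sigma(y)\},\qquad\sigma\in\{0,+,-\}.$$

Note that $R^2\Psi^0(y)=(x\cdot u)^2+|x_\perp|^p$. The function $\Psi^\pm-\Psi^0$ has compact support. It is Lipschitz if $p=1$, and it has a $(p-1)$-Hölder gradient if $p>1$. So, as a function of $x$, $R^2(\Psi^\pm-\Psi^0)$ has second differences bounded by $CR^2(|z|/w)^p=C|z|^p$. For small $\kappa=\kappa(d,p,M)$, the normalized density $f_u^\pm=F_u^\pm/\int F_u^\pm$ therefore belongs to $\mathcal F_p$.

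Near $x=\pm\kappa Ru$ we have $\Psi^\pm=1\mp y_1$, and the gradient of the exponent vanishes at that point. Consequently

$$\theta(f_u^\pm)=\pm\kappa Ru,\qquad|F_u^\pm-F_u^0|\le CR^2\,1_{\mathcal T_u},\tag{4.5}$$

where $\mathcal T_u$ is the tube $\{|x\cdot u|\le CR,\ |x_\perp|\le Cw\}$. Each $F=F_u^\sigma$ is at least $c$ on $B(0,2)$, and $c\le\int F\le C$. Finally, if $|g|\le F/2$, bounding the Kullback–Leibler divergence by the chi-square divergence gives

$$\mathrm{KL}\Big(\frac{F+g}{\int(F+g)}\ \Big\|\ \frac F{\int F}\Big)\le C\int\frac{g^2}F.\tag{4.6}$$

**PROOF OF THEOREM 3.1.** For the lower bound take $R=2r/\kappa$. The modes of $f_u^+$ and $f_u^-$ are $4r$ apart. By (4.5) and (4.6), their divergence is at most $CR^5w^{d-1}\le Cr^\alpha$. Any test between laws $P$ and $Q$ has an error probability of at least $\frac14e^{-\mathrm{KL}(P\|Q)}$, and the lower bound follows.

For the upper bounds put $\rho=c_1r$ and $w=\rho^{2/p}$, with $c_1\le\frac14$ small. Consider closed boxes $Q$ of any orientation, centered at 0, with one half-side $\rho$ and $d-1$ half-sides $w$. Let $T$ be the center of a translate of such a box that contains the most observations. Write $\bar f(t,Q)$ for the average of $f$ over $t+Q$. By (4.4),

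$$\bar f(t,Q)\le f(t)+C\rho^2.\tag{4.7}$$

Suppose $|t-\theta|>r$. Put $u=(t-\theta)/|t-\theta|$ and $f_*=f(\theta+2\rho u)\ge c$. The function $s\mapsto\varphi(\theta+su)-s^2/2$ is nondecreasing for $s\ge0$, so $f(t)\le f_*e^{-r^2/4}$.

Let $Q'$ have long axis $u$, and put $t'=\theta+\rho u$. On the axis of $t'+Q'$ we have $f\ge f_*$. By (3.1), the average of $\varphi$ over a cross-section exceeds its value on the axis by at most $Cw^p=C\rho^2$. Jensen's inequality gives $\bar f(t',Q')\ge f_*e^{-C\rho^2}$. For small $c_1$, therefore,

$$\bar f(t',Q')-\bar f(t,Q)\ge cr^2\qquad\text{for every }Q.$$

So $|T-\theta|\le r$ unless some empirical box average is in error by at least $cr^2/2$. By (5.1), this has probability at most $Cn^C\exp(-cnr^4\rho w^{d-1})$. This proves (i).

For (ii), let $K$ be the average over $s\in[\frac12,1]$ of the uniform densities on $[-s,s]^d$, and take $h=w$. Each cube $Q=[-sw,sw]^d$ satisfies (4.7) and $\bar f(\theta,Q)\ge f(\theta)e^{-C\rho^2}$. Also $f(t)\le f(\theta)e^{-r^2/2}$ when $|t-\theta|>r$. The gap is again at least $cr^2$, and (5.1) gives the bound $Cn^C\exp(-cnr^4w^d)$. When $d=1$, take $h=\rho$ instead and compare $t$ with $t'$ as in (i). □

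**PROOF OF THEOREM 3.2.** Write $h=h_n$ and $r=n^{-1/\beta}/\log n$. Constants may now depend on $K$. By passing to subsequences, we may assume that one of the following cases holds for all $n$.

*Case 1: $nh^{d+2p}\ge\log^2n$.* Take $f=f_u^+$ with $u=e_1$, $w=\tau h$ and $R=w^{p/2}$, where $\tau$ is a small constant. Since $p<2$, we have $h/R\to0$. Put $K_h=h^{-d}K(\cdot/h)$. Any translate of $\mathcal T_u$ has $K_h$-mass at most $C\tau^{d-1}$, so (4.5) gives

$$\|K_h*F_u^+-K_h*F_u^0\|_\infty\le C\tau^{d-1}R^2 .$$

The function $F_u^0$ is the product of $\exp\{-(\frac12+\kappa)(x^1)^2\}$ and a function of $x_\perp$. The kernel $K_h$ is nonnegative and supported in $B(0,Ch)$. So for large $n$, the values of $K_h*F_u^0$ on $\{|t^1|\ge\kappa R/2\}$ fall below its maximum by at least $cR^2$, with $c$ independent of $\tau$. Since $d\ge2$, we can fix $\tau$ so that the same is true of $K_h*f$, with a smaller $c$.

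Bernstein's inequality on a grid of mesh $n^{-3}$ in $B(0,n)$, the Lipschitz property of $K$, and the Gaussian tail bound on $f$ give $\|\hat f_{K,h}-K_h*f\|_\infty=o_P(h^p)=o_P(R^2)$. With probability tending to 1, the estimate thus has first coordinate below $\kappa R/2$. Its error then exceeds $\kappa R/2\ge cn^{-1/\beta}>r$.

*Case 2: $nh^{d+2p}<\log^2n$.* Put $N=nh^d$. Then $Nr^4\le1/\log^2n$ and $h/r\to0$. Let $f$ be standard normal. Fix a large number $b$ and a small number $\eta>0$.

The total variation distance between the binomial $(n,\pi)$ and Poisson $(n\pi)$ laws is at most $\pi$ [3]. So we may replace the sample in $B(0,2br)$ by a Poisson process of intensity $nf$, at a cost of $o(1)$. Consider the cubes $Q$ of a lattice of mesh $h$ that meet $B(0,br)$, and let $Y_Q=\max_{t\in Q}\hat f_{K,h}(t)$. This variable depends only on the points in a concentric cube $Q^+$ of side $Ch$.

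After translation, the intensities on two such enlarged cubes have ratio $1+O(r^2)$. The log likelihood ratio $\Lambda$ of the two Poisson processes therefore satisfies $Ee^{s\Lambda}\le\exp(C_bs^2Nr^4)$ for $1\le s\le r^{-2}$. Taking $s=4\log n$ gives $P\{\Lambda>\log2\}\le n^{-2}$ for large $n$. So for all $y$ and any two of our cubes,

$$P\{Y_Q>y\}\le2P\{Y_{Q'}>y\}+n^{-2}.\tag{4.8}$$

To handle ties, add one uniformly distributed point to $Q^+$. With conditional probability at least $c$, this strictly increases $Y_Q$. The density of the augmented process with respect to the original one is at most $C/N$ times the number of points in $Q^+$. Since $N\ge\log n$, that number is at most $CN$ except with probability $n^{-2}$. Hence

$$c\,P\{Y_Q\ge y\}\le C\,P\{Y_Q>y\}+n^{-2},\tag{4.9}$$

where $c$ and $C$ do not depend on $b$ once $n$ is large.

Let $J$ be the number of cubes meeting $B(0,r)$. It has order $(r/h)^d$ and is at most $n$. Fix one cube $Q_0$, and choose $y$ with $P\{Y_{Q_0}>y\}\le\eta/J\le P\{Y_{Q_0}\ge y\}$. By (4.8), $\hat f_{K,h}$ exceeds $y$ somewhere in $B(0,r)$ with probability at most $2\eta+o(1)$.

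By (4.8) and (4.9), every cube has $P\{Y_Q>y\}\ge c\eta/J$. At least $cb^dJ$ of the cubes have disjoint enlargements, and their maxima are independent. So $\hat f_{K,h}$ exceeds $y$ somewhere with probability at least $1-\exp(-c\eta b^d)$. Thus

$$\liminf_{n\to\infty}P_f\{|\hat\theta_{K,h}|>r\}\ge1-2\eta-\exp(-c\eta b^d).$$

Let $b\to\infty$ and then $\eta\to0$. □

**PROOF OF THEOREM 3.3.** After rescaling and reflecting $K$, the criterion is $\sum_iK_t(X_i)$, where $K_t=K(\cdot-t)$. Write $\langle g,g'\rangle=\int gg'$. Put

$$\rho=8\sqrt d\,r,\qquad R=\rho/(2\kappa),\qquad w=R^{2/p},\qquad\varepsilon=C_0R^2w^{d/2}\ell_r,$$

where $C_0$ is a large constant. The modes of $f_u^\pm$ are $\pm\rho u/2$, and $\varepsilon^2$ has order $r^\beta\ell_r^2$. We take $r_0$ small enough that $\varepsilon\le\frac14$. Choose $c_0>0$ with $F_u^\pm\ge4c_0$ on $B(0,2)$, and define the norm

$$[g]=\|g\|_2/\varepsilon+\|g\|_\infty/c_0 .$$

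For $F=F_u^\pm$, let $\mathcal Q(F)$ be the convex set of functions $F+g+g'$ in which $g$ is supported in $B(0,2)$, $[g]\le1$, and $|g'|\le\varepsilon F$.

Suppose that, for some such $F$ and some $q\in\mathcal Q(F)$, the function $t\mapsto\langle K_t,q\rangle$ has no maximizer within $r$ of the mode of $F$. Let $P$ and $Q$ be the laws with densities proportional to $F$ and $q$, and let $E_n$ be the event in the theorem. The uniform law of large numbers on a compact set of $t$ gives $Q^n(E_n)\to1$. By the data processing inequality and (4.6),

$$Q^n(E_n)\log\frac1{P^n(E_n)}\le n\,\mathrm{KL}(Q\|P)+\log2\le Cn\varepsilon^2+\log2,$$

and the theorem follows. We therefore assume that there are no such $F$ and $q$, and derive a contradiction.

*Step 1: a difference of translates of $K$ detects each tube.* Fix $u$. By assumption, $\langle K_t,F_u^-\rangle$ has a global maximizer $s\in B(-\rho u/2,r)$. Also, for every $q\in\mathcal Q(F_u^+)$,

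$$\max_{t\in B(\rho u/2,\,r)}\langle K_t-K_s,q\rangle\ge0 .$$

The probability measures $\pi$ on this ball form a weakly compact convex set. The expression $\int\langle K_t-K_s,q\rangle\,\pi(dt)$ is affine in $\pi$ and in $q$, and continuous in $\pi$. By the minimax theorem [12], a single $\pi$ makes it nonnegative for all $q$. With $\phi=\int K_t\,\pi(dt)-K_s$, we obtain

$$\langle\phi,F_u^+\rangle\ge|\langle\phi,g\rangle|+\varepsilon\langle|\phi|,F_u^+\rangle,\qquad\langle\phi,F_u^-\rangle\le0,\tag{4.10}$$

for all $g$ as above. The second inequality holds by the choice of $s$.

Let $Z_u$ have the law of $t-s$ under $\pi$, so that $|Z_u-\rho u|\le2r$. Put

$$P_uK=EK(\cdot-Z_u),\qquad\phi_u=(P_u-I)K=\phi(\cdot+s),\qquad g_u=(F_u^+-F_u^-)(\cdot+s).$$

The function $\phi_u$ is not identically zero. Otherwise $K=P_u^kK$ for all $k$, and $P_u^kK\to0$ pointwise because $Z_u\cdot u\ge\rho-2r>0$. So (4.10) yields

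$$N_u:=\langle\phi_u,g_u\rangle>0,\qquad|\langle\phi_u,g\rangle|\le N_u[g]\quad\text{for all }g\text{ supported in }B(0,1).\tag{4.11}$$

By (4.5), $|g_u|\le CR^2$, and $g_u$ is supported in a translate of $\mathcal T_u$ contained in $B(0,CR)$.

*Step 2: choice of directions.* Put $\delta=w/R$. For $j\le d$, let $U_j$ be a maximal $\delta$-separated set of unit vectors within distance $1/(4\sqrt d)$ of $e_j$. For $u\in U_j$ we have $|Z_u-\rho e_j|\le\rho/(2\sqrt d)$. Let $u_j$ minimize $N_u$ over $U_j$. Let $N=\max_jN_{u_j}$, and let $U$ be a set $U_j$ at which this maximum occurs. Then

$$N_{u_j}\le N\le N_u\qquad\text{for all }j\le d\text{ and }u\in U.\tag{4.12}$$

*Step 3: one kernel cannot detect all these tubes.* Apply Lemma 5.3 to $P_j=P_{u_j}$, with $m=\lfloor1/(4\rho)\rfloor$. Convolution operators commute, so $(P_j-I)\phi_u=(P_u-I)\phi_{u_j}$. Hence

$$\phi_u=A\phi_u-\sum_j\Gamma_j(P_u-I)\phi_{u_j}.$$

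Pair this with $g_u/N_u$ and average over $u\in U$. With stars denoting adjoints,

$$1=\frac1{|U|}\sum_{u\in U}\frac{\langle\phi_u,A^*g_u\rangle}{N_u}-\sum_j\frac{\langle\phi_{u_j},\Gamma_j^*H\rangle}N,\qquad H=\frac1{|U|}\sum_{u\in U}\frac N{N_u}(P_u^*-I)g_u .$$

The function $H$ is supported in $B(0,CR)$. For small $r_0$, all the functions $A^*g_u$ and $\Gamma_j^*H$ are therefore supported in $B(0,1)$. By (4.11) and (4.12),

$$1\le\max_{u\in U}[A^*g_u]+\sum_j[\Gamma_j^*H].\tag{4.13}$$

By (4.12), $\|H\|_\infty\le CR^2$. Each $P_u^*g_u$ is an average of translates of $g_u$. So Lemma 5.2 and Minkowski's inequality give $\|H\|_2^2\le CR^4w^d\ell_r$. Lemma 5.3 then gives

$$\|\Gamma_j^*H\|_2^2\le CR^4w^d\ell_r^2,\qquad\|A^*g_u\|_2^2\le CR^{d-1}\cdot R^5w^{d-1}\le CR^4w^d,$$

where we used $R^d\le R^2\le w$. The supremum norms of these functions are at most $CR^2$. Thus (4.13) reads $1\le C/C_0+CR^2$, with $C$ independent of $C_0$ and $K$. This is false when $C_0$ is large and $r_0$ is small. □

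## 5. Appendix

**LEMMA 5.1.** *Let $n,m\ge2$, $W>1$ and $0<\eta<1$. There are compact sets $E_1,\dots,E_m\subset[-W,W]$ with the following properties.*

(a) *The sets are disjoint, and both $\bigcup_jE_j$ and $\bigcup_{j\ne j'}(E_j-E_{j'})$ have Lebesgue measure less than $\eta$.*

(b) *If $y_1,\dots,y_n\in[-W+1,W-1]$ are more than $\eta$ apart, then for each $j$ there is $s\in[0,\eta]$ such that $y_i+s\in E_j$ for all $i$.*

**PROOF.** Divide $[-W,W]$ into closed intervals $I_k$ of equal length $\gamma\le\eta$. Form a graph on the pairs $(k,j)$ by joining $(k,j)$ to $(k',j')$ whenever $j\ne j'$, including when $k=k'$. Give each edge $e$ a frequency $\lambda_e\ge1$, so that the frequencies are linearly independent over the rationals. Give one end $v$ of each edge the phase $\vartheta_{e,v}=0$, and give the other end the phase $\frac12$.

Write $\|\cdot\|$ for distance to the nearest integer. For $0<\tau<\frac14$ and $\omega\ge1$, define

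$$E_j=\bigcup_k\big\{y\in I_k:\ \|\omega\lambda_ey-\vartheta_{e,(k,j)}\|\le\tau\text{ for every edge }e\text{ at }(k,j)\big\}.$$

If $y\in E_j$ and $y'\in E_{j'}$ with $j\ne j'$, then $\|\omega\lambda_e(y-y')-\frac12\|\le2\tau$ for some edge $e$. In particular $y\ne y'$. A condition of this kind defines a subset of $[-2W,2W]$ of measure at most $4\tau(4W+1)$, whatever the value of $\omega$. The same bound holds for each condition defining $E_j$. There are finitely many edges, so a sufficiently small $\tau$ gives (a) for all $\omega\ge1$. Fix such a $\tau$.

By Kronecker's theorem and compactness, there is $s_0$ such that $\{(\lambda_es)_e:0\le s\le s_0\}$ is $\tau$-dense, in the maximum norm, in the torus indexed by the edges. Every translate of this set is also $\tau$-dense. Take $\omega\ge(n+1)s_0/\gamma$.

Given the $y_i$, there is a subinterval of $[0,\gamma]$ of length $\gamma/(n+1)$ on which each $y_i+s$ stays in one interval $I_{k(i)}$. The indices $k(i)$ are distinct. No edge joins two of the vertices $(k(i),j)$. So the conditions placing all the $y_i+s$ in $E_j$ involve each frequency at most once. By the choice of $\omega$, some $s$ in the subinterval satisfies them all. □

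We use the following consequence of the Vapnik–Chervonenkis relative deviation inequalities; see Section 5 of [4]. Let $P_n$ be the empirical measure of a sample from $P$, and let $Q$ range over the closed rectangular boxes in $\mathbf R^d$ of all orientations, which form a VC class. For $v>0$ and $0<\tau\le1$,

$$\Pr\Big\{\sup_{Q:\,P(Q)\le v}|P_n(Q)-P(Q)|\ge\tau v\Big\}\le Cn^Ce^{-cn\tau^2v},\tag{5.1}$$

where $c$ and $C$ depend only on $d$.

The next lemma is Córdoba's $L^2$ estimate for Kakeya tubes [7].

**LEMMA 5.2.** *In the notation of the proof of Theorem 3.3, let $\mathcal T_u'$ be any translate of $\mathcal T_u$, for each $u\in U$. Then*

$$\Big\|\frac1{|U|}\sum_{u\in U}1_{\mathcal T_u'}\Big\|_2^2\le Cw^d\ell_r .$$

**PROOF.** The intersection $\mathcal T_u'\cap\mathcal T_v'$ has volume at most $Cw^d/(\delta+|u-v|)$. We have $|U|\ge c\delta^{1-d}$, and at most $C2^{k(d-1)}$ members of $U$ lie within $2^k\delta$ of $u$. Summing over dyadic distances shows that the average of $1/(\delta+|u-v|)$ over $v\in U$ is at most $C\log(2/\delta)$ if $d=2$, and at most $C$ if $d\ge3$. Since $\delta\ge R$, the result follows on expanding the square. □

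The last lemma uses the Pólya urn flow on the lattice, familiar from the transience proof of Levin and Peres [18].

**LEMMA 5.3.** *Let $d,m\ge2$. Let $Z_1,\dots,Z_d$ be random vectors with $|Z_j-\rho e_j|\le\rho/(2\sqrt d)$, and put $P_jK=EK(\cdot-Z_j)$. There are operators $A,\Gamma_1,\dots,\Gamma_d$ of convolution with finite measures on $B(0,2m\rho)$ such that*

$$I=A-\sum_j\Gamma_j(P_j-I).$$

*If $H$ is supported in $B(0,a\rho)$, then*

$$\|A^*H\|_2^2\le Cm^{1-d}\|H\|_2^2,\qquad\|\Gamma_j^*H\|_2^2\le C\|H\|_2^2\sum_{i=1}^mi^{1-d},$$

*and the supremum norms of $A^*H$ and $\Gamma_j^*H$ are at most $C\|H\|_\infty$. Here $C$ depends only on $a$ and $d$.*

**PROOF.** For a vector $k$ of nonnegative integers, put $P^k=\prod_jP_j^{k_j}$ and $|k|_1=\sum_jk_j$. There are $\nu_i=\binom{i+d-1}{d-1}\ge c(i+1)^{d-1}$ such vectors with $|k|_1=i$. Let $A_i$ be the average of $P^k$ over them. For $|k|_1=i$, put

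$$a_{k,j}=\frac{k_j+1}{(i+d)\nu_i}\le\frac1{\nu_i}.$$

Since $\sum_j(k_j+1)=i+d$ and $(i+d)\nu_i=(i+1)\nu_{i+1}$,

$$\sum_{|k|_1=i}\sum_ja_{k,j}P^k(P_j-I)=A_{i+1}-A_i .$$

Summing over $i<m$ gives the identity, with $A=A_m$ and $\Gamma_j=\sum_{|k|_1<m}a_{k,j}P^k$.

Take independent copies $Z_{j,i}$ of $Z_j$, and put $W_k=\sum_j\sum_{i\le k_j}Z_{j,i}$. Then $(P^k)^*H=EH(\cdot+W_k)$. For every realization,

$$|W_k-W_{k'}|\ge\rho|k-k'|-\frac{\rho}{2\sqrt d}\sum_j|k_j-k_j'|\ge\frac\rho2|k-k'| .$$

So each point lies in the supports of at most $C$ of the functions $H(\cdot+W_k)$. For any finite set of coefficients $c_k$, it follows that

$$\Big\|\sum_kc_kH(\cdot+W_k)\Big\|_2^2\le C\|H\|_2^2\sum_kc_k^2,\qquad\Big\|\sum_kc_kH(\cdot+W_k)\Big\|_\infty\le C\|H\|_\infty\max_k|c_k| .$$

These bounds pass to expectations by convexity. For $A$ we have $\sum c_k^2=1/\nu_m$, and for $\Gamma_j$ we have $\sum c_k^2\le\sum_{i<m}1/\nu_i$. In both cases $\max|c_k|\le1$. □

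## REFERENCES

[1] ARIAS-CASTRO, E., QIAO, W. and ZHENG, L. (2022). Estimation of the global mode of a density: Minimaxity, adaptation, and computational complexity. *Electron. J. Statist.* **16** 2774–2795.

[2] BAHADUR, R. R. (1971). *Some Limit Theorems in Statistics*. SIAM, Philadelphia.

[3] BARBOUR, A. D. and HALL, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* **95** 473–480.

[4] BOUCHERON, S., BOUSQUET, O. and LUGOSI, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM Probab. Statist.* **9** 323–375.

[5] BUCZOLICH, Z. and SZÉKELY, G. J. (1989). When is a weighted average of ordered sample elements a maximum likelihood estimator of the location parameter? *Adv. in Appl. Math.* **10** 439–456.

[6] CHACÓN, J. E. and FERNÁNDEZ SERRANO, J. (2024). Mode-based estimation of the center of symmetry. arXiv:2406.08241.

[7] CÓRDOBA, A. (1977). The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* **99** 1–22.

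[8] DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

[9] DUERINCKX, M., LEY, C. and SWAN, Y. (2014). Maximum likelihood characterization of distributions. *Bernoulli* **20** 775–802.

[10] DVORETZKY, A., WALD, A. and WOLFOWITZ, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* **22** 1–21.

[11] EDDY, W. F. (1980). Optimum kernel estimators of the mode. *Ann. Statist.* **8** 870–882.

[12] FAN, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

[13] HAIGHT, J. A. (1973). Difference covers which have small $k$-sums for any $k$. *Mathematika* **20** 109–118.

[14] HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

[15] HUBER, P. J. (1968). Robust confidence limits. *Z. Wahrsch. verw. Gebiete* **10** 269–278.

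[16] KIEFER, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* **28** 573–601.

[17] KLEMELÄ, J. (2005). Adaptive estimation of the mode of a multivariate density. *J. Nonparametr. Statist.* **17** 83–105.

[18] LEVIN, D. A. and PERES, Y. (2010). Pólya's theorem on random walks via Pólya's urn. *Amer. Math. Monthly* **117** 220–231.

[19] PARZEN, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** 1065–1076.

[20] ROMANO, J. P. (1988). On weak convergence and optimality of kernel density estimates of the mode. *Ann. Statist.* **16** 629–647.

[21] RUZSA, I. Z. (2016). More differences than multiple sums. arXiv:1601.04146.

[22] SACKS, J. and STRAWDERMAN, W. (1982). Improvements on linear minimax estimates. In *Statistical Decision Theory and Related Topics III* **2** 287–304. Academic, New York.

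[23] SAGER, T. W. (1979). An iterative method for estimating a multivariate mode and isopleth. *J. Amer. Statist. Assoc.* **74** 329–339.

[24] TSYBAKOV, A. B. (1990). Recursive estimation of the mode of a multivariate distribution. *Problems Inform. Transmission* **26** 31–37.
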